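# The Cost of Imperfect Phase Synchronization in Joint Transmission: A Degrees-of-Freedom Converse for Arbitrary Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Noncoherent joint transmission (JT) lets distributed transmission points (TPs) share user data without sharing a carrier phase. Existing designs optimize within a fixed signaling format, which leaves open how much of the multiplexing gain of coherent JT a better code could recover. This paper gives a converse for arbitrary codes. The network has $Q$ TPs with $n_T$ antennas, $I$ users with $n_R$ antennas, unlimited fronthaul, and known channel matrices in general position. Phase errors are independent across TPs and blocks, constant within a block of any length, and drawn from arbitrary fixed densities. The sum degrees of freedom (DoF) are shown to be at most $(n_R-1/n_T)I+103\sqrt{n_RI\log I\log Q}$. For single-antenna nodes, almost every channel, $I\le Q\le\mathrm{poly}(I)$ and the best block length, the sum DoF are therefore of order $\sqrt I$ up to one logarithmic factor, against $I$ for coherent JT. For multiple antennas, the leading term is attained on specially aligned channels with $Q=O(I)$. The proof rests on a structure theorem: after a controlled amount of side information, the transmitted signals lie in an entropic analogue of a subspace whose dimension is nearly the entropy of one random combination of them.

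**Index Terms**—Cell-free MIMO, degrees of freedom, fronthaul constraint, noncoherent joint transmission, phase synchronization, sumset inequalities.

## I. INTRODUCTION

With enough antennas and a common phase reference, cooperating TPs can zero-force all interference and give every user equipment (UE) $n_R$ DoF. That reference is expensive to maintain, and noncoherent JT does without it. Servetnyk and Fung [1] designed precoders and selected TPs for noncoherent JT under leakage and fronthaul constraints. Xu, Guo and Honig [2] optimized a two-cell superposition scheme and noted that the capacity-achieving scheme is unknown. Other work treats random networks [3], rate splitting with magnitude feedback [4], and differential space-time codes [5]. Each of these fixes a signaling format. None determines whether the loss relative to coherent JT belongs to the format or to the channel.

The closest converse is that of Davoodi and Jafar [7], who proved the conjecture of [6] that finite-precision channel knowledge collapses the DoF of the multiple-input single-output broadcast channel to one. Their theorem needs a bounded joint density of the channel coefficients across antennas and time. Phase errors violate this in two ways: each coefficient lies on a known circle, and it is repeated throughout a block. The same authors showed that block length can change the DoF under channel uncertainty [8]. The block-fading converse of [9] assumes no channel knowledge at the transmitter. Arguments that give one receiver several copies of its output [10] tolerate long blocks, but yield bounds that grow linearly with the number of users. For uncertainty with finitely many generic states, linear growth is in fact achievable [11], [12]. To the author's knowledge, no sublinear bound for arbitrary codes was known in the present model.

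The contributions are as follows.

- A converse is proved for all codes, block lengths and phase densities, with channels in general position (Theorem 2). When $\log Q=o(I/\log I)$, imperfect synchronization asymptotically costs at least $1/n_T$ DoF per UE. With single-antenna nodes, the DoF per UE then tend to zero.
- The main tool is a structure theorem for arbitrary random codewords (Theorem 1). Its constant does not depend on the code length or the number of TPs.
- Explicit schemes show that the bound is nearly sharp (Theorem 3). They give a square-root law for single-antenna networks with polynomially many TPs and long blocks.

Several ingredients are borrowed. The sumset inequalities and the entropic Balog–Szemerédi–Gowers step come from [13], [14]. Minimizing a penalized entropy follows [15], and passing to two independent copies is in the spirit of [16]. The potential in Appendix C is a principal partition in the sense of [17]. The schemes adapt ideas from orthogonal designs [18] and monomial interference alignment [19], [20].

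Sections II and III give the model and the problem. Section IV describes the method, Section V states the main results, and Section VI adds a fronthaul constraint. Section VII concludes the paper. Proofs are in the Appendices.

*Notations:* $\log$ has base 2. $\mathsf H$ and $\mathsf I$ are the normalized entropy and mutual information of Section III-B. $L=n_Tn_R$, and $\mathcal Q=\{1,\dots,Q\}$.

## II. SYSTEM MODEL

Time is divided into blocks of $T$ symbols. In block $b$, TP $q$ sends $\mathbf X^q[b]\in\mathbb C^{n_T\times T}$ and UE $i$ receives

$$\mathbf Y_i[b]=\sum_{q\in\mathcal Q}z_i^q[b]\,\mathbf H_i^q\,\mathbf X^q[b]+\mathbf N_i[b].\tag{1}$$

The noise has independent $\mathcal{CN}(0,1)$ entries. The matrices $\mathbf H_i^q\in\mathbb C^{n_R\times n_T}$ are fixed and known to all nodes. The factors $z_i^q[b]=e^{j\theta_i^q[b]}$ are independent of the messages and the noise. They are known to UE $i$ and unknown to the TPs. They may depend on $i$ or be common to all UEs, as oscillator errors are.

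A code spans $B$ blocks. It maps independent uniform messages $W=(W_1,\dots,W_I)$ to all the signals $\mathbf X^q[b]$ by an arbitrary function, with average power at most $P$ per TP. UE $i$ decodes $W_i$. Thus the fronthaul is unlimited and the encoding may be joint and nonlinear.

## III. PROBLEM FORMULATION

### A. Objective

Let $C(P)$ be the sum capacity per symbol. The quantity of interest is
$$D=\limsup_{P\to\infty}\frac{C(P)}{\log P}.$$

### B. Problem Reformulation

Fix a sequence $P\to\infty$ attaining this limit. For each $P$, fix a code with sum rate at least $C(P)-1$ and error probability at most $1/\log P$. Every random object below is a sequence indexed by $P$. Limits are taken along a fixed free ultrafilter on this sequence, so that bounded quantities converge.

A *signal* is a random vector $A\in\mathbb C^{BT}$ with
$$\frac1{BT}\sum_t\mathbb E\log(1+|A_t|^2/P)=o(\log P).$$
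The rows of the matrices $\mathbf X^q$ are signals, called *antenna signals*. *Side information* is any random variable jointly distributed with $W$.

A *multiplier* $a$ consists of one random scalar $a[b]$ per block, with $B^{-1}\sum_b\mathbb E\log(1+|a[b]|)$ bounded. It acts on signals block by block. Multipliers are independent of the messages and of previously given side information, and every entropy is conditioned on the multipliers in use.

Inside an entropy, signals are rounded to Gaussian integers. $\mathsf H$ and $\mathsf I$ denote the limits of entropy and mutual information divided by $BT\log P$. They inherit all Shannon inequalities and obey two further rules.

**(R1)** Every signal has $\mathsf H(A)\le1$. If $A$ vanishes outside a publicly known random set of blocks of expected fraction $\eta$, then $\mathsf H(A)\le\eta$.

**(R2)** For fixed $n$, $\mathsf H(\sum_{k\le n}a_kA_k\mid A_1,\dots,A_n)=0$.

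Rule (R1) follows by bounding the entropy of each coordinate by its cross-entropy against a law proportional to $(1+|x|^2/P)^{-2}$. Rule (R2) holds because the rounding error in each coordinate is $O(1+\sum_k|a_k[b]|)$.

Let $\mathbf y_i$ be the noiseless part of (1), a tuple of $n_R$ signals. Given its rounded value, $\mathbf Y_i$ carries only $O(BT)$ further bits about the messages. Fano's inequality therefore gives

$$\mathsf H(W_i\mid\mathbf y_i)=0,\qquad \mathsf H(W_i)\le n_R,\qquad D=\sum_i\mathsf H(W_i).\tag{2}$$

A *diagonal choice* is used twice. Suppose a construction is available for every integer $n$, with finitely many normalized entropies attached to each. Let $n(P)$ be the largest $n\le\log\log P$ such that, for every $n'\le n$, the entropies of construction $n'$ at this $P$ are within $1/n'$ of their limits. Then $n(P)\to\infty$, and using construction $n(P)$ at power $P$ realizes the limits as $n\to\infty$.

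## IV. CONVERSE METHOD

For linear codes, interference is measured by the dimension of a subspace. This section defines a substitute that works for every code.

### A. Probes and Masks

A *system* is a finite family $\xi=(\xi_v)$ of discrete signals with total power $P^{1+o(1)}$. Its size may grow with $P$. A *probe* of $\xi$ is
$$F=\sum_vg_v\xi_v,$$
where the $g_v[b]$ are fresh independent $\mathcal{CN}(0,1)$ multipliers. For $S\subseteq\mathcal Q$, $F_S$ denotes a probe of all antenna signals of the TPs in $S$.

Fix side information $U$. A *mask* $Z$ is a conditional law, given $U$, of a signal together with an auxiliary label. Each use of a mask draws a fresh copy, independent of everything else given $U$, and entropies are conditioned on that copy's label. A probe of a fresh copy of a system is a mask, labeled by its multipliers. For a signal $A$, define

$$\dim Z=\mathsf H(Z\mid U),\qquad [A/Z]=\mathsf H(A+Z\mid U)-\dim Z=\mathsf I(A;A+Z\mid U).\tag{3}$$

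The mask $Z$ *hides* $A$ if $[A/Z]=0$. It is *flat* if it hides $a\tilde Z$ for a fresh copy $\tilde Z$ and every multiplier $a$. Strong Gaussian noise on a subspace of each block is an example of a flat mask. In that case $[A/Z]$ is the entropy of $A$ modulo the subspace.

A mask given $U$ is also a mask given $(U,V)$. Its dimension and flatness are unchanged, and $[A/Z]$ does not increase.

### B. Spans

Write $Z\le Z'$ if $[Z/Z']=0$. Appendix A shows that flat masks form a lattice under this order. It also shows that there is a least flat mask hiding all antenna signals of the TPs in $S$. This mask is the *span* $A_S(U)$. It hides $F_S$, so $\mathsf H(F_S\mid U)\le\dim A_S(U)$. The reverse inequality can fail badly, but it holds once side information is charged for.

**Theorem 1.** *Structure of arbitrary codes.* For every $S\subseteq\mathcal Q$, every $U$ and every $\varepsilon>0$, there is side information $V$ such that

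$$\dim A_S(U,V)+\varepsilon\,\mathsf I(W;V\mid U)\le\mathsf H(F_S\mid U)+8\varepsilon.\tag{4}$$

See Appendix B for the proof. The containment in the span is exact. An error for each TP would be useless here, because $Q$ such errors would have to be added.

The converse then takes three steps. First, side information is chosen so that a random subset of TPs spans almost as much as all of them. Second, resampling the phases on disjoint random subsets shows that the interference at any $n_T$ UEs has total entropy nearly as large as the span. Third, each UE receives at most $n_R$ times the span, so little is left for its message.

## V. MAIN RESULTS

**Assumption 1.** For each $q$, the first rows $\mathbf h_i^q$ of the matrices $\mathbf H_i^q$ of any $n_T$ distinct UEs are linearly independent.

**Assumption 2.** For each $i$, the phases $\theta_i^q[b]$ are independent over $(q,b)$. Each has a density, which may depend on $(i,q)$ but not on $b$ or $P$.

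Assumption 1 holds for almost every channel. Assumption 2 covers uniform phases as well as arbitrarily small residual errors with a fixed distribution.

**Theorem 2.** *Converse.* Let Assumptions 1 and 2 hold, with $I\ge\max(2,n_T)$ and $Q\ge2$. For every block length $T$,

$$D\le\Big(n_R-\frac1{n_T}\Big)I+103\sqrt{n_R\,I\log I\,\log Q},\tag{5}$$

and, regardless of $Q$,

$$D\le\Big(n_R-\frac1{2n_T}\Big)I+6\sqrt{n_RI}.\tag{6}$$

**Theorem 3.** *Achievability.* The following hold for any phase distribution.

(a) Let $n_T=n_R=1$ and $Q\ge I\ge2$. For almost every channel, $D\ge\sqrt I/3$ for some $T=2^{O(\sqrt I\log I)}$.

(b) Let $L\ge2$, $Q=(L-1)I$ and $T=n_T$. There are channels satisfying Assumption 1 for which $D\ge(n_R-1/n_T)I$.

(c) Let $L\ge2$, $m\ge1$, $n=(L-1)I$, $Q=nm^n$ and $T=n_T(m+1)^n$. For almost every channel, $D\ge(\frac m{m+1})^n(n_R-1/n_T)I$.

**Corollary 1.** *Square-root law.* Let $n_T=n_R=1$ and $2\le I\le Q\le I^\kappa$, and let Assumption 2 hold. For almost every channel,

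$$\frac{\sqrt I}3\le\sup_TD\le103\sqrt{\kappa I}\,\log I.\tag{7}$$

Part (b) shows that the leading term of (5) cannot be improved under the stated assumptions. Part (a) shows that the remainder cannot be improved beyond logarithmic factors.

The proof of Theorem 2 uses only that the factors $z_i^q[b]$ are bounded and that the difference of two independent copies has a density on $\mathbb C$. It therefore also covers bounded complex coefficients with densities, independent across TPs and blocks. This is the finite-precision setting of [7] with arbitrary block length. The result there is a square-root bound and not a collapse to one.

Theorems 2 and 3 are proved in Appendices D and E.

## VI. EXTENSION TO LIMITED FRONTHAUL

Suppose, in the spirit of the fronthaul constraint of [1], that $\mathbf X^q$ must be a function of a fronthaul message of at most $c\log P$ bits per symbol. The converse still applies. If TP selection keeps only $Q_a\ge2$ TPs active, $Q$ may be replaced by $Q_a$ in (5).

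**Corollary 2.** Fix $n_T,n_R$ with $L\ge2$. Under Assumption 2, for the networks of Theorem 3(b) and every $c>0$,
$$D=\min\{Qc,\;(n_R-1/n_T)I\}+O(\sqrt I\log I).$$

*Proof.* The messages can be decoded from the fronthaul messages and independent randomness, so $D\le Qc$. Combine this with (5). In the scheme of Theorem 3(b), each TP sends one stream that no other TP needs. Giving each stream $\min(c,1/n_T)$ DoF attains the stated minimum. $\square$

In these networks, no amount of data sharing or joint encoding improves the leading term.

## VII. CONCLUSION

For channels in general position and polynomially many TPs, no code recovers the multiplexing gain of coherent JT when the phases have continuous errors. Single-antenna networks have at most about $\sqrt I$ DoF, and long blocks attain this up to a logarithm. Multi-antenna networks asymptotically lose at least $1/n_T$ DoF per UE.

These are scaling results. The constant in (5) is not optimized, and the bound is informative only for very large $I$. Two gaps remain. With exponentially many TPs and generic channels, (6) and Theorem 3(c) place the asymptotic loss per UE only between $1/(2n_T)$ and $1/n_T$. With polynomially many multi-antenna TPs, (5) is shown to be tight only for special channels.

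## APPENDIX A
## BASIC RELATIONS FOR THE PROOFS

Conditioning on $U$ is suppressed. Let $A_1,A_2$ be arbitrarily dependent signals, let $Z_1,Z_2$ be masks, and put $O_k=A_k+Z_k$. Since $\mathsf H(O_1,O_2\mid A_1,A_2)=\dim Z_1+\dim Z_2$,

$$[A_1+A_2\,/\,Z_1+Z_2]\le\mathsf I(A_1,A_2;O_1,O_2)\le[A_1/Z_1]+[A_2/Z_2].\tag{8}$$

Taking $A_2=0$ shows that adding an independent mask does not increase $[A/Z]$. Also $\mathsf H(A+Z')\le\mathsf H(A+Z+Z')$. Hence

$$[A/Z']\le[A/Z+Z']+[Z/Z']\le[A/Z]+[Z/Z'].\tag{9}$$

**Lemma 1.**

(a) If $[Z/Z]=0$, then $[A+A'/Z]\le[A/Z]+[A'/Z]$.

(b) If $Z$ is flat, then $[aA/Z]\le[A/Z]$ for every multiplier $a$.

(c) If the probe $F$ of a system satisfies $[F/F]=0$, then $F$ is flat and hides every member of the system.

*Proof.* (a) We have $[Z+\tilde Z/Z]=[Z/\tilde Z+Z]+[\tilde Z/Z]=0$. Apply (9) with the mask $Z+\tilde Z$, and then (8).

(b) Given $a$, (9) yields $[aA/Z]\le[aA/aZ]+[aZ/Z]$. The last term is zero, and $[aA/aZ]=\mathsf I(A;a(A+Z))\le[A/Z]$.

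(c) Let $|a_v[b]|\le1$, with $a_v$ independent of the Gaussian multipliers $g,g'$. Each of
$$g_v^\pm=\tfrac12a_vg_v\pm\sqrt{1-|a_v|^2/4}\;g_v'$$
is a standard Gaussian family, and $g_v^++g_v^-=a_vg_v$. So $\sum_va_vg_v\xi_v$ is a sum of two probes, and by (a) it is hidden.

For a general multiplier $a$, put $r=\max(1,|a|)$. Then $\mathsf H(a\tilde F+F)=\mathsf H((a/r)\tilde F+F/r)$. Both terms are hidden by a third copy of $F$, so this entropy is at most $\dim F$. Thus $F$ is flat. Finally, $g_v\xi_v$ is hidden, and (b) with the multiplier $1/g_v$ shows that $\xi_v$ is hidden. $\square$

**Lemma 2.** Up to equivalence, flat masks form a lattice under $\le$. The function $\dim$ is monotone, $[Z/Z']=\dim(Z\vee Z')-\dim Z'$, and

$$\dim(Z\vee Z')+\dim(Z\wedge Z')=\dim Z+\dim Z'.\tag{10}$$

*Proof.* The relation $\le$ is transitive by (9). Put $Z\vee Z'=Z+Z'$. By (8) this mask is flat and dominates both. By Lemma 1(a) it is the least such flat mask. The formula for $[Z/Z']$ is (3), and it implies monotonicity.

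Let $Z\wedge Z'$ be the signal $Z$, labeled by the labels of $Z$ and $Z'$ and by the rounded difference $Z-Z'$. A copy of this mask is a copy of $Z$ with extra conditioning, so $Z$ hides it. Up to a shift known from its label, it is also a copy of $Z'$ with extra conditioning, so $Z'$ hides it. For every signal $A$,
$$[A/Z\wedge Z']=\mathsf I(A;A+Z,A+Z')\le[A/Z]+[A/Z'].$$
Hence $Z\wedge Z'$ is a greatest lower bound. With Lemma 1(b), the same inequality shows that it is flat.

Lastly, $\dim(Z\wedge Z')=\dim Z+\dim Z'-\mathsf H(Z-Z')$. Lemma 1(b) with $a=-1$ gives $\mathsf H(Z-Z')=\mathsf H(Z+Z')$, which proves (10). $\square$

For flat $A,\Delta,\Gamma$, apply (10) to $A\vee\Delta$ and $A\vee\Gamma$. Their meet dominates $A\vee(\Delta\wedge\Gamma)$, so

$$[A/\Delta]+[A/\Gamma]\ge[A/\Delta\vee\Gamma]+[A/\Delta\wedge\Gamma].\tag{11}$$

**Lemma 3.** For each antenna signal $x$, there is a least flat mask hiding $x$.

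*Proof.* Let $Z_N$ be the probe of $N$ independent copies of $x$. Then $\dim Z_N$ increases to a limit $d_\infty\le1$. A diagonal choice gives $Z=Z_{N(P)}$ with $\dim Z=\mathsf H(Z+\tilde Z)=d_\infty$. By Lemma 1(c), $Z$ is flat and hides $x$.

Suppose that a flat mask $\Gamma$ hides $x$. For fixed $N$, Lemma 1 gives $[Z_N/\Gamma]=0$. By (9), $[Z/\Gamma]\le[Z/Z_N]\le d_\infty-\dim Z_N$, which tends to zero. $\square$

The span $A_S(U)$ is the join of these masks over the antennas of $S$. Write $A_q=A_{\{q\}}$. Minimality gives $A_S(U,V)\le A_S(U)$.

## APPENDIX B
## PROOF OF THEOREM 1

**Claim.** Let $n\ge0$ and $\varepsilon>0$. For every system $\xi$ with probe $F$ and every $U$, there are side information $V$ and a system $\xi'$ with the following properties. The system $\xi'$ consists of $2^n$ possibly dependent copies of $\xi$, including $\xi$ itself. Its probe $F'$ satisfies

$$\mathsf H(F'\mid U,V)+\varepsilon\,\mathsf I(\xi;V\mid U)\le\mathsf H(F\mid U)+8\varepsilon,\tag{12}$$

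and, given $(U,V)$, $[F'/F']\le4\cdot2^{-n}\varepsilon$.

*Step 1: a nearly optimal conditioning.* Choose $V_0$ within $\varepsilon/3$ of the infimum of $\mathsf H(F\mid U,V)+\varepsilon\,\mathsf I(\xi;V\mid U)$ over $V$. Let $F_0$ be another probe of $\xi$, with multipliers $g_0$. Put
$$U^0=(U,V_0),\quad U^1=(U^0,g_0,F_0),\quad h_k=\mathsf H(F\mid U^k).$$
Revealing $F_0$ gives information at most 1 about $\xi$. Comparing $V_0$ with the trivial choice and with $(V_0,g_0,F_0)$ gives

$$h_0+\varepsilon\,\mathsf I(\xi;V_0\mid U)\le\mathsf H(F\mid U)+\varepsilon/3,\qquad h_0-h_1\le4\varepsilon/3.\tag{13}$$

*Step 2: small doubling.* Let $\tilde\xi$ be an independent copy of $\xi$ given $U^1$, and let $\tilde F$ be a probe of it. The rounded value of $F_0$ is the same for $\xi$ and $\tilde\xi$. A sum of two independent Gaussian multipliers is a scaled Gaussian multiplier. Hence, given $U^0$, each of
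$$F,\quad\tilde F,\quad F+F_0,\quad\tilde F+F_0$$
has entropy $h_0$. Also $\mathsf H(F,\tilde F,F_0\mid U^0)=h_0+2h_1$.

The pairs $(F,\tilde F)$ and $(F+F_0,\tilde F+F_0)$ each determine $F-\tilde F$, and together they determine $(F,\tilde F,F_0)$. Submodularity gives
$$\mathsf H(F-\tilde F\mid U^0)+h_0+2h_1\le4h_0.$$
Since $-\tilde F$ is also a probe, (13) implies

$$\mathsf H(F+\tilde F\mid U^1)\le3h_0-2h_1\le\min\{h_1+4\varepsilon,\;h_0+8\varepsilon/3\}.\tag{14}$$

For $n=0$, take $\xi'=\xi$ and $V=(V_0,g_0,F_0)$. The claim follows from (13) and (14).

*Step 3: halving the price.* For $n\ge1$, apply the claim for $n-1$ to the system $(\xi,\tilde\xi)$, the side information $U^1$ and the parameter $\varepsilon/2$. This yields $V'$ and $\xi'$ with the required bound on $[F'/F']$, and with

$$\mathsf H(F'\mid U^1,V')+\tfrac\varepsilon2\,\mathsf I(\xi,\tilde\xi;V'\mid U^1)\le h_0+8\varepsilon/3+4\varepsilon.\tag{15}$$

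The two copies are independent given $U^1$, so
$$\mathsf I(\xi;V'\mid U^1)+\mathsf I(\tilde\xi;V'\mid U^1)\le\mathsf I(\xi,\tilde\xi;V'\mid U^1).$$
They are also exchangeable, so they may be named so that the first term is the smaller one. For $V=(V_0,g_0,F_0,V')$,
$$\mathsf I(\xi;V\mid U)\le\mathsf I(\xi;V_0\mid U)+1+\tfrac12\mathsf I(\xi,\tilde\xi;V'\mid U^1).$$
With (13) and (15), the left side of (12) is at most $\mathsf H(F\mid U)+(\frac13+1+\frac83+4)\varepsilon$. This proves the claim.

*Step 4: passing to the limit.* Apply the claim to the antenna signals of $S$, and make a diagonal choice of $n$. The total power grows by a factor of at most $\log P$, so $\xi'$ is a system. Now (12) holds and $[F'/F']=0$. By Lemma 1(c), $F'$ is flat and hides every antenna signal of $S$. Hence $\dim A_S(U,V)\le\mathsf H(F'\mid U,V)$.

Generate $V$ from $(\xi,U)$ with fresh randomness. Then $\mathsf I(W;V\mid U)=\mathsf I(\xi;V\mid U)$, and (4) follows. $\square$

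## APPENDIX C
## RANDOM SUBSETS OF TRANSMISSION POINTS

Let $J=\lceil\log Q\rceil$. For $0\le j\le J$, define
$$\Pi_j(U)=\inf_{\Gamma\text{ flat}}\Big\{\dim\Gamma+2^{-j}\sum_q[A_q(U)/\Gamma]\Big\}.$$
These numbers lie in $[0,1]$ and do not increase when side information is added. By Lemma 1(a), $\Pi_0(U)=\dim A_{\mathcal Q}(U)$. Since $2^J\ge Q$, the zero mask attains $\Pi_J(U)$.

Fix $\varepsilon>0$, and choose $U$ within $\varepsilon$ of the infimum of $\sum_j\Pi_j(U)+\varepsilon\,\mathsf I(W;U)$. Then

$$\mathsf I(W;U)\le(J+1)/\varepsilon+1,\tag{16}$$

and for every $V$,

$$\sum_j\big(\Pi_j(U)-\Pi_j(U,V)\big)\le\varepsilon\big(\mathsf I(W;V\mid U)+1\big).\tag{17}$$

Write $A_S=A_S(U)$ and $d=\dim A_{\mathcal Q}\le1$.

**Lemma 4.** Let $\tau\ge1$, and let the random set $S$ contain each TP independently with probability $\delta>0$. Let $V$ depend arbitrarily on $S$ and on other finite random choices, with $\mathsf I(W;V\mid U)\le c$ for every outcome. Then

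$$\mathbb E\,\mathsf H(F_S\mid U,V)\ge d-\frac{4\tau\varepsilon}\delta(c+n_T+9)-Je^{-\tau}.\tag{18}$$

*Proof.* Put $\varepsilon'=4\tau\varepsilon/\delta$ and $j_0=\min(J,\lceil\log(\tau/\delta)\rceil)$. Choose $\Gamma_j$ attaining $\Pi_j(U)$ within $\eta$, with $\Gamma_J=0$. The terms $O(\eta)$ below vanish when $\eta\to0$ at the end.

*Step 1: $\Gamma_{j_0}$ is nearly the whole span.* For each antenna signal $x$, reveal $x+Z_x$, where the $Z_x$ are fresh copies of $\Gamma_{j_0}$. Call this side information $V^*$. By (9),
$$\mathsf I(W;V^*\mid U)\le\sum_x[x/\Gamma_{j_0}]\le n_T\sum_q[A_q/\Gamma_{j_0}]\le n_T2^{j_0}(1+\eta).$$
Given $V^*$, the signal $x$ is a known shift of $-Z_x$, so $\Gamma_{j_0}$ hides it. Hence $\Pi_0(U,V^*)\le\dim\Gamma_{j_0}$. From (17) and $2^{j_0}\le2\tau/\delta$,

$$\dim\Gamma_{j_0}\ge d-n_T\varepsilon'-O(\eta).\tag{19}$$

*Step 2: random sets cover $\Gamma_j$.* For $R\subseteq\mathcal Q$, put $r_j(R)=[\Gamma_j/A_R]$. Use Lemma 2, then (11), then the near-optimality of $\Gamma_j$ against $A_R\wedge\Gamma_j$:

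$$\begin{aligned}\sum_q\big(r_j(R)-r_j(R\cup\{q\})\big)&=\sum_q\big([A_q/A_R]-[A_q/A_R\vee\Gamma_j]\big)\\&\ge\sum_q\big([A_q/A_R\wedge\Gamma_j]-[A_q/\Gamma_j]\big)\\&\ge2^j\big(r_j(R)-\eta\big).\end{aligned}$$

Let $R_p$ contain each TP independently with probability $p$, and put $f(p)=\mathbb E\,r_j(R_p)$. The Margulis–Russo formula and the monotonicity of $r_j$ give
$$f'(p)=-\sum_q\mathbb E\big[r_j(R_p\setminus\{q\})-r_j(R_p\cup\{q\})\big]\le-2^j(f(p)-\eta).$$
Thus $f(p)\le e^{-2^jp}+\eta$.

For $j_0\le j<J$, split $S$ uniformly at random into $m_j=\lfloor2^j\delta/\tau\rfloor\ge2^{j-1}\delta/\tau$ parts. Let $e_j$ be the average of $r_j$ over the parts. Each part is distributed as $R_p$ with $p\ge2^{-j}\tau$, so $\mathbb E\,e_j\le e^{-\tau}+\eta$. For each part $R$ and each flat $\Delta$, Lemma 1(a) and (9) give
$$\sum_{q\in R}[A_q/\Delta]\ge[A_R/\Delta]\ge[\Gamma_j/\Delta]-r_j(R).$$
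Summing over the parts,

$$\sum_{q\in S}[A_q/\Delta]\ge m_j\big([\Gamma_j/\Delta]-e_j\big).\tag{20}$$

This holds for all flat $\Delta$, including those that depend on $S$ and on further side information.

*Step 3: shrinking the span of $S$ lowers the potential.* Fix an outcome of the random choices and any side information $V'$. Put $A_q'=A_q(U,V')$ and $\Gamma'=A_S(U,V')$. Then $A_q'\le A_q$ for all $q$, and $A_q'\le\Gamma'$ for $q\in S$. Using $\Gamma_{j+1}$ as a competitor in $\Pi_{j+1}(U,V')$ gives

$$\begin{aligned}\Pi_{j+1}(U)-\Pi_{j+1}(U,V')+\eta&\ge2^{-j-1}\sum_q[A_q/\Gamma_{j+1}\vee A_q']\\&\ge2^{-j-1}\sum_{q\in S}[A_q/\Gamma_{j+1}\vee\Gamma'].\end{aligned}$$

With (20), for $j_0\le j<J$,
$$[\Gamma_j/\Gamma_{j+1}\vee\Gamma']\le e_j+\frac{4\tau}\delta\big(\Pi_{j+1}(U)-\Pi_{j+1}(U,V')+\eta\big).$$

By (9), $[\Gamma_j/\Gamma']\le[\Gamma_j/\Gamma_{j+1}\vee\Gamma']+[\Gamma_{j+1}/\Gamma']$. Sum over $j$, and use $\Gamma_J=0$ and (17). This gives
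$$[\Gamma_{j_0}/\Gamma']\le\sum_je_j+\varepsilon'\big(\mathsf I(W;V'\mid U)+1\big)+O(\eta).$$
Since $\dim\Gamma'\ge\dim\Gamma_{j_0}-[\Gamma_{j_0}/\Gamma']$, (19) yields

$$\dim A_S(U,V')\ge d-\varepsilon'\big(\mathsf I(W;V'\mid U)+n_T+1\big)-\sum_je_j-O(\eta).\tag{21}$$

*Step 4: from spans to probes.* Apply Theorem 1 given $(U,V)$, with parameter $\varepsilon'$, to obtain $V''$. Insert $V'=(V,V'')$ in (21). The term $\varepsilon'\mathsf I(W;V''\mid U,V)$ cancels, leaving
$$\mathsf H(F_S\mid U,V)\ge d-\varepsilon'(c+n_T+9)-\sum_je_j-O(\eta).$$
Take expectations and let $\eta\to0$. $\square$

## APPENDIX D
## PROOF OF THEOREM 2

Let $y_i$ be the first row of $\mathbf y_i$. The next lemma is the only place where Assumptions 1 and 2 are used.

**Lemma 5.** Let $\mathcal J$ be a set of $n_T$ UEs, and let $S_1,\dots,S_t\subseteq\mathcal Q$ be disjoint. For every $U$, there are $V_1,\dots,V_t$ with $\mathsf I(W;V_s\mid U)\le L+2n_Ts$ such that

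$$\sum_{i\in\mathcal J}\mathsf H(y_i\mid U,W_{\mathcal J})\ge\sum_{s=1}^t2^{-s}\,\mathsf H(F_{S_s}\mid U,V_s).\tag{22}$$

*Proof.* Conditioning on $U$ is suppressed. For $i\in\mathcal J$, let $a_{i,s}$ be the part of $y_i$ sent by $S_s$. Let $a_{i,s}'$ be the same part with independently resampled phases, and put $G_{i,s}=a_{i,s}-a_{i,s}'$. Let $y_{i,s}=y_i-\sum_{r<s}a_{i,r}$.

Put $V_0=W_{\mathcal J}$. Obtain $V_s$ from $V_{s-1}$ by adding all $a_{i,s}$ and $a_{i,s}'$, with their phases. The information bound follows from (2) and (R1).

Given $V_{s-1}$, the signals $a_{i,s}+y_{i,s+1}$ and $a_{i,s}'+y_{i,s+1}$ both have entropy $\mathsf H(y_{i,s}\mid V_{s-1})$. Together they determine $G_{i,s}$. Hence

$$\begin{aligned}2\mathsf H(y_{i,s}\mid V_{s-1})&\ge\mathsf H(G_{i,s}\mid V_{s-1})+\mathsf H(y_{i,s}\mid V_{s-1},G_{i,s})\\&\ge\mathsf H(G_{i,s}\mid V_{s-1})+\mathsf H(y_{i,s+1}\mid V_s).\end{aligned}$$

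Iterating,

$$\mathsf H(y_i\mid V_0)\ge\sum_{s=1}^t2^{-s}\mathsf H(G_{i,s}\mid V_{s-1}).\tag{23}$$

By Assumption 1, the Gaussian row vector that multiplies $\mathbf X^q[b]$ in $F_{S_s}$ can be written as $\sum_{i\in\mathcal J}\beta_i^q[b]\mathbf h_i^q$. Thus
$$F_{S_s}=\sum_{i\in\mathcal J}\Phi_i,\qquad\Phi_i=\sum_{q\in S_s}\beta_i^q\mathbf h_i^q\mathbf X^q.$$

In each block, $G_{i,s}$ has the same form as $\Phi_i$, with coefficient vector $\mu=(e^{j\theta^q}-e^{j\theta'^q})_{q\in S_s}$. The map $(\theta,\theta')\mapsto e^{j\theta}-e^{j\theta'}$ has nonzero Jacobian almost everywhere. By Assumption 2, $\mu$ therefore has a density on $\mathbb C^{S_s}$.

Translation is continuous in $L^1$. So the laws of $\mu+\eta\beta_i$ and $\mu$ have total variation distance $\gamma(\eta)\to0$ as $\eta\to0$, independently of $P$. Couple them independently in each block. The two resulting signals differ only on a public set of blocks of expected fraction $\gamma(\eta)$. Rules (R1) and (R2) give
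$$\mathsf H(G_{i,s}\mid V_{s-1})+\gamma(\eta)\ge\mathsf H(G_{i,s}+\eta\Phi_i\mid V_{s-1})\ge\mathsf H(\Phi_i\mid V_s).$$

Let $\eta\to0$ and sum over $i\in\mathcal J$. This gives $\sum_i\mathsf H(G_{i,s}\mid V_{s-1})\ge\mathsf H(F_{S_s}\mid V_s)$. With (23), this proves (22). $\square$

*Proof of (5).* Take $U$ and $d$ from Appendix C. By Lemma 1, the span $A_{\mathcal Q}$ hides every row of $\mathbf y_i$. So $\mathsf H(\mathbf y_i\mid U)\le n_Rd$. By (2), for $i\in\mathcal J$,

$$\mathsf H(W_i\mid U)=\mathsf H(\mathbf y_i\mid U)-\mathsf H(\mathbf y_i\mid U,W_i)\le n_Rd-\mathsf H(y_i\mid U,W_{\mathcal J}).\tag{24}$$

Assign each TP independently to $S_s$ with probability $\delta_s=1/(s(s+1))$ for $s\le t$, and otherwise to no set. Average (22) over this assignment, and apply Lemma 4 to each term. The resulting error sum is
$$\sum_{s\ge1}2^{-s}\,4\tau\varepsilon\,s(s+1)(L+2n_Ts+n_T+9)=32\tau\varepsilon(L+9n_T+9)\le608L\tau\varepsilon.$$
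Letting $t\to\infty$ gives
$$\sum_{i\in\mathcal J}\mathsf H(y_i\mid U,W_{\mathcal J})\ge d-608L\tau\varepsilon-Je^{-\tau}.$$
Together with (24) and $d\le1$,
$$\sum_{i\in\mathcal J}\mathsf H(W_i\mid U)\le L-1+608L\tau\varepsilon+Je^{-\tau}.$$

Average over $\mathcal J$. Since $D\le\mathsf I(W;U)+\sum_i\mathsf H(W_i\mid U)$, (16) yields
$$D\le\Big(n_R-\frac1{n_T}\Big)I+\frac{J+1}\varepsilon+608n_RI\tau\varepsilon+IJe^{-\tau}+1.$$

If $J>I$, the right side of (5) exceeds $n_RI$ and there is nothing to prove. Otherwise take $\tau=2\ln I$, so that $IJe^{-\tau}\le1$, and optimize $\varepsilon$. The remainder is at most $2\sqrt{608n_RI\tau(J+1)}+2$. Since $J+1\le3\log Q$ and $\tau\le1.39\log I$, this is at most $103\sqrt{n_RI\log I\log Q}$. $\square$

*Proof of (6).* Choose $U$ instead within $\varepsilon$ of the infimum of $\dim A_{\mathcal Q}(U)+\varepsilon\,\mathsf I(W;U)$, and put $d=\dim A_{\mathcal Q}(U)$. Then $\mathsf I(W;U)\le1/\varepsilon+1$, and for all $V$,
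$$\dim A_{\mathcal Q}(U,V)\ge d-\varepsilon(\mathsf I(W;V\mid U)+1).$$
Theorem 1 turns this into $\mathsf H(F_{\mathcal Q}\mid U,V)\ge d-\varepsilon(\mathsf I(W;V\mid U)+9)$.

Use Lemma 5 with $t=1$ and $S_1=\mathcal Q$. With (24), it gives $\sum_{i\in\mathcal J}\mathsf H(W_i\mid U)\le L-\frac12+6L\varepsilon$. Hence
$$D\le\Big(n_R-\frac1{2n_T}\Big)I+\frac1\varepsilon+6n_RI\varepsilon+1.$$
Taking $\varepsilon=(6n_RI)^{-1/2}$ proves (6). $\square$

## APPENDIX E
## PROOF OF THEOREM 3

Each scheme gives every UE its own symbols without interference, in noise whose power is bounded uniformly in $P$ and in the phases. Each such symbol contributes $1/T$ to $D$.

**(a)** Use $I$ of the TPs. The $I\times I$ matrix $\mathbf M=(|H_i^q|^2)$ is invertible for almost every channel. Put $k=\lfloor\sqrt I\rfloor$. Let $m_l=\binom{I+l-1}l$ be the dimension of the space of homogeneous polynomials of degree $l$ in $w_1,\dots,w_I$.

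The symbols of UE $i$ are the $m_k$ coefficients of a homogeneous polynomial $s_i$ of degree $k$. Form $u_q=\sum_i(\mathbf M^{-1})_{qi}s_i$. A block has two parts.

- In $m_{k+1}$ slots, each TP $q$ sends the coefficients of $w_qu_q$.
- For each $r\le I$, in $m_{k-1}$ slots, each TP $q$ sends the complex conjugates of the coefficients of $\partial_qu_r$, where $\partial_q=\partial/\partial w_q$.

UE $i$ has gains $g_q=z_i^qH_i^q$. Up to noise, it obtains $Y=\sum_rg_rw_ru_r$ and, after conjugation, $Y_r=\sum_q\bar g_q\partial_qu_r$. The product rule gives
$$\sum_q\bar g_q\partial_qY-\sum_rg_rw_rY_r=\sum_q|g_q|^2u_q=s_i.$$
The block length is $T=m_{k+1}+Im_{k-1}=2^{O(\sqrt I\log I)}$, and
$$\frac T{m_k}=\frac{I+k}{k+1}+\frac{Ik}{I+k-1}\le3\sqrt I.$$
Hence $D\ge Im_k/T\ge\sqrt I/3$.

**(b)** Index the TPs by $(i,l)$ with $l\le L-1$. Choose generic matrices $\mathbf M_i$ and $\mathbf M_{i,l}$. Let TP $(i,l)$ have channel $\mathbf M_{i,l}$ to UE $i$, and channel $\mathbf M_{i'}$ to each other UE $i'$. Assumption 1 holds.

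Each TP sends one symbol times the $n_T\times n_T$ identity matrix. All interference at UE $i$ is a multiple of $\mathbf M_i$. The matrices $\mathbf M_i,\mathbf M_{i,1},\dots,\mathbf M_{i,L-1}$ form a basis of $\mathbb C^{n_R\times n_T}$. So each UE recovers $L-1$ symbols in $n_T$ slots.

**(c)** Number the entries of $\mathbf H_i^q$ by $l=1,\dots,L$, and let $\lambda_{i,l}^q$ be entry $l$ divided by entry 1. Assign $(L-1)m^n$ TPs to each UE. Give TP $q$ a point $p^q\in\mathbb C^n$, with coordinates $p_{i,l}^q$ for $l\ge2$. Set $p_{i,l}^q=\lambda_{i,l}^q$ unless $q$ is assigned to $i$, in which case these coordinates are chosen generically.

For each monomial $f$ of degree at most $m$ in each coordinate, TP $q$ sends its symbol $s^q$ times $f(p^q)$ times the identity matrix. UE $i$ observes
$$O_{l,f}=\sum_qc_qs^q\lambda_{i,l}^qf(p^q),$$
where $|c_q|>0$ does not depend on the phases. For $l\ge2$ and $f$ of degree at most $m-1$ in each coordinate, it forms
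$$O_{l,f}-O_{1,\,p_{i,l}f}=\sum_{q\text{ assigned to }i}c_qs^q(\lambda_{i,l}^q-p_{i,l}^q)f(p^q).$$

These are $(L-1)m^n$ equations in as many symbols. The polynomials $(\lambda_{i,l}-p_{i,l})f(p)$ are linearly independent, and different TPs have independent generic parameters. The system is therefore invertible for almost every channel. Dividing the $I(L-1)m^n$ symbols by $T=n_T(m+1)^n$ gives the result. $\square$

## REFERENCES

[1] M. Servetnyk and C. C. Fung, "Distributed fronthaul-constrained joint transmission design and selection using augmented consensus-based dual decomposition."

[2] M. Xu, D. Guo, and M. L. Honig, "Downlink noncoherent cooperation without transmitter phase alignment," arXiv:1209.2179.

[3] R. Tanbourgi, S. Singh, J. G. Andrews, and F. K. Jondral, "A tractable model for non-coherent joint-transmission base station cooperation," arXiv:1308.0041.

[4] C. Mosquera, T. Ramírez, M. Caus, N. Noels, and A. Pastore, "Non-coherent rate splitting for the MISO BC with magnitude CSIT," arXiv:1906.03863.

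[5] M. M. M. Freitas, S. Buzzi, and G. Interdonato, "Eliminating phase misalignments in cell-free massive MIMO via differential transmission," arXiv:2503.04935.

[6] A. Lapidoth, S. Shamai, and M. Wigger, "On the capacity of fading MIMO broadcast channels with imperfect transmitter side-information," arXiv:cs/0605079.

[7] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling a conjecture by Lapidoth, Shamai and Wigger on the collapse of degrees of freedom under finite precision CSIT," arXiv:1403.1541.

[8] A. G. Davoodi and S. A. Jafar, "Network coherence time matters: Aligned image sets and the degrees of freedom of interference networks with finite precision CSIT and perfect CSIR," arXiv:1705.02775.

[9] M. Fadel and A. Nosratinia, "Coherence disparity in broadcast and multiple access channels," arXiv:1607.07158.

[10] H. Weingarten, S. Shamai, and G. Kramer, "On the compound MIMO broadcast channel," in *Proc. ITA Workshop*, 2007.

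[11] T. Gou, S. A. Jafar, and C. Wang, "On the degrees of freedom of finite state compound wireless networks," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[12] M. A. Maddah-Ali, "On the degrees of freedom of the compound MISO broadcast channels with finite states," in *Proc. IEEE ISIT*, 2010.

[13] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[14] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, 2010.

[15] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025.

[16] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[17] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, 1980.

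[18] X.-B. Liang, "Orthogonal designs with maximal rates," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[19] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[20] C. Suh and D. Tse, "Interference alignment for cellular networks," in *Proc. Allerton Conf.*, 2008.
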